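\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\pe}{\pi^{\mathrm{E}}}
\newcommand{\plog}{\pi^{\texttt{log}}}
\newcommand{\RE}{\mathcal{R}^{\mathrm{E}}}
\newcommand{\Rinv}{\mathcal{R}^{\mathrm{inv}}}

\title{\LARGE \bf
A Short Optimality Proof for Minimally Switching Reward
Identification in Max Entropy Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In this paper, we revisit the problem of explaining a max entropy policy by a time-varying reward that changes as rarely as possible. Shehab, Tercan, and Ozay showed that a greedy partitioning of the horizon solves this problem exactly in polynomial time. We give a simpler proof of their theorem, for the same algorithm and with no added assumptions. A single substitution shows that every block of the greedy partition, except the earliest, contains a switch of every reward that explains the policy. Optimality follows by counting the blocks. The substitution also repairs a step of the original proof, and the argument carries over to the robust reward sets used with demonstrations.
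\end{abstract}

\section{INTRODUCTION}
Inverse Reinforcement Learning (IRL) asks which reward accounts for the behavior of an agent. The answer is not unique: potential-based shaping changes a reward without changing its optimal policies \cite{ng1999}, and the same is true under entropy regularization \cite{cao2021}, \cite[Lemma~2]{vanderlaan2025}. For time-varying rewards, Shehab, Tercan, and Ozay \cite{shehab2025} proposed selecting an explanation with the fewest switches. Their main theorem \cite[Theorem~1]{shehab2025} states that a greedy algorithm finds one in polynomial time.

Partitioning data into the fewest admissible segments has been studied in several fields. Greedy methods are used to identify switched affine systems \cite{ozay2012} and to segment trajectories \cite{buchin2011}, and dynamic programming is used for change-point detection with general validity tests \cite{runge2026}. In these problems, a segment can be tested without knowing the models fitted to its neighbors. In IRL, adjacent segments share a value function, so a choice made on one segment could, in principle, obstruct the next.

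The only earlier proof of the theorem that we know is the one in \cite{shehab2025}. Its optimality argument has three stages. It first shows that the greedy intervals cannot be extended, whatever value function is used at their right ends \cite[Lemma~2]{shehab2025}. It then compares the greedy switch times with those of a competitor by induction \cite[Lemma~3]{shehab2025}. Finally, it combines the two lemmas to rule out a competitor with fewer switches.

We replace the first stage by one substitution, and the other two by the fact that a set meeting $k$ disjoint intervals has at least $k$ elements. Both ingredients are classical. The substitution is the shaping transformation of \cite{ng1999}. The count is the easy half of the duality between piercing and packing intervals, usually attributed to Gallai; intervals that must each contain a change also appear in change-point inference \cite{fryzlewicz2024}. Our contribution is to observe that shaping turns the algorithm's own failed tests into such intervals.

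\section{PRELIMINARIES}
\subsection{Notation}
We keep the symbols of \cite{shehab2025}. Times are integers, and $[i,j)$ stands for $\{i,\dots,j-1\}$, which is empty if $i=j$. Functions on finite sets are treated as column vectors.

\subsection{Markov Decision Processes}
Fix a Markov Decision Process (MDP) with $n$ states, $m$ actions, transition kernel $\mathcal{T}$, discount factor $\gamma\in[0,1]$, and horizon $T\geq 1$. The matrices $\E,\Pp\in\Real^{mn\times n}$ act on a function $v$ of the state by
\begin{align*}
(\E v)(s,a)&=v(s),\\
(\Pp v)(s,a)&=\textstyle\sum_{s'}\mathcal{T}(s'|s,a)\,v(s').
\end{align*}
A reward is a sequence $r=(r_t)_{t=0}^{T-1}$ in $\Real^{mn}$. Starting from $\nu_T=0$, its soft value functions $\nu_t$ and its max entropy policy $\pi_t$ are given by
\begin{align*}
Q_t&=r_t+\gamma\Pp\nu_{t+1},\\
\nu_t(s)&=\log\textstyle\sum_a e^{Q_t(s,a)},\qquad
\pi_t(a|s)=e^{Q_t(s,a)-\nu_t(s)}.
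\end{align*}

\subsection{Inverse Reinforcement Learning}
Let $\pe$ be an expert policy with positive entries, and let $\plog_t\in\Real^{mn}$ have entries $\log\pe_t(a|s)$. As in \cite{cao2021,shehab2025}, a reward $r$ induces $\pe$ with value functions $\nu$ exactly when $\nu_T=0$ and
\begin{equation}\label{eq:feasible}
r_t-\E\nu_t+\gamma\Pp\nu_{t+1}=\plog_t,\qquad t\in[0,T).
\end{equation}
Indeed, \eqref{eq:feasible} is the logarithm of the formula for the policy, and summing that formula over the actions gives the one for $\nu_t$. We write $\RE$ for the set of such pairs $(r,\nu)$ and call their rewards \emph{feasible}. A feasible reward always exists: take $\nu=0$ and $r_t=\plog_t$.

\section{PROBLEM STATEMENT}
A reward $r$ \emph{switches at} $t\in[1,T)$ if $r_t\neq r_{t-1}$. The sparsification problem of \cite{shehab2025} is the following.

\begin{problem}
Given $\Pp$, $\gamma$, $T$, and $\pe$, solve
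\begin{equation}\tag{P1}\label{eq:P1}
\min_{(r,\nu)\in\RE}\ \bigl|\{t\in[1,T)\mid r_t\neq r_{t-1}\}\bigr|.
\end{equation}
\end{problem}

\section{METHODOLOGY}
\subsection{Minimally Switching Rewards}
For $0\leq j<\tau\leq T$ and $v\in\Real^n$, let $\Rinv_{j:\tau}(v)$ be the set of solutions $(\bar r,\bar\nu)$ of the linear system
\begin{equation}\label{eq:inv}
\begin{aligned}
\bar r-\E\bar\nu_t+\gamma\Pp\bar\nu_{t+1}&=\plog_t,\qquad t\in[j,\tau),
\end{aligned}
\end{equation}
in which $\bar\nu_\tau=v$ is prescribed. The unknowns are a single reward vector $\bar r\in\Real^{mn}$ and $\bar\nu_j,\dots,\bar\nu_{\tau-1}\in\Real^n$.

Algorithm~\ref{alg:greedy} restates the algorithm of \cite{shehab2025}. It cuts blocks $[u,\tau)$ off the end of the horizon and locates each $u$ by bisection. Its output represents the reward that takes the values listed in $R$ on the blocks delimited by $Z$.

\begin{algorithm}
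\caption{Greedy Interval Partitioning \cite{shehab2025}}\label{alg:greedy}
\begin{algorithmic}[1]
\State $Z\gets()$, $R\gets()$, $V_t\gets 0$ for $0\leq t\leq T$
\State $l\gets-1$, $u\gets T$, $j\gets T-1$, $\tau\gets T$
\While{$j\geq 0$}
  \If{$\Rinv_{j:\tau}(V_\tau)\neq\emptyset$}
    \State $u\gets j$
    \State Choose any $(\bar r,\bar\nu)\in\Rinv_{j:\tau}(V_\tau)$
  \Else
    \State $l\gets j$
    \If{$u=l+1$}
      \State $Z\gets(u,Z)$, $R\gets(\bar r,R)$
      \State $V_t\gets\bar\nu_t$ for $t\in[u,\tau)$
      \State $\tau\gets u$, $l\gets-1$
    \EndIf
  \EndIf
  \State $j\gets\lfloor(l+u)/2\rfloor$
\EndWhile
\State $R\gets(\bar r,R)$, $V_t\gets\bar\nu_t$ for $t\in[0,\tau)$
\State \Return $Z$, $R$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\cite{shehab2025}]\label{thm:main}
Whatever choices are made on Line~6, Algorithm~\ref{alg:greedy} terminates in polynomial time, and its output is a minimizer of \eqref{eq:P1}.
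\end{theorem}

We call the condition on Line~4 the \emph{test at $j$}. The proof needs one lemma, which says what a failed test reveals.

\begin{lemma}\label{lem:forced}
Let $1\leq u\leq\tau\leq T$. If $\Rinv_{u-1:\tau}(v)$ is empty for some $v$, then every feasible reward switches at some time in $[u,\tau)$. In particular, $u<\tau$.
\end{lemma}

\begin{proof}
Suppose that $(r,\nu)\in\RE$ has no switch in $[u,\tau)$, so that $r_{u-1}=\dots=r_{\tau-1}$. Put $h=v-\nu_\tau$ and
\begin{equation}\label{eq:shift}
\bar r=r_{u-1}+\E h-\gamma\Pp h,\qquad \bar\nu_t=\nu_t+h.
\end{equation}
Then $\bar\nu_\tau=v$. For each $t\in[u-1,\tau)$, the terms in $h$ cancel in \eqref{eq:inv}, leaving \eqref{eq:feasible}. Thus $(\bar r,\bar\nu)\in\Rinv_{u-1:\tau}(v)$, a contradiction. The last claim holds because a feasible reward exists.
\end{proof}

\begin{proof} (of Theorem~\ref{thm:main})

\underline{Bisection.} Divide the run into \emph{passes}, each starting after Line~2 or Line~12, with $l=-1$ and $u=\tau\geq1$. While $u-l\geq2$, the tested index satisfies $l<j<u$; it replaces $u$ on success and $l$ on failure. Except in the first test of the run, $j$ is the rounded midpoint. Hence $u=l+1$ after $O(\log(T+1))$ tests, and there are two cases.
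\begin{itemize}
\item If $u=0$, then $j$ becomes $-1$, the loop ends, and Line~17 records the block $[0,\tau)$.
\item If $u\geq1$, then the test at $l=u-1$ has failed. Either it was the latest test, or it is repeated next, since $j$ becomes $l$. Lines~10--12 then record the block $[u,\tau)$, which is nonempty by Lemma~\ref{lem:forced}.
\end{itemize}
In both cases $u<\tau$, so $u$ was set by the last successful test of this pass, and the recorded pair lies in $\Rinv_{u:\tau}(V_\tau)$. The next pass, if any, has right endpoint $u$. The algorithm therefore stops with a partition of $[0,T)$ into $k+1\leq T$ blocks, where $k=|Z|$.

\underline{Optimality.} A pass writes $V_t$ only for $t$ in its own block, so it changes no value used by an earlier pass, and $V_T$ remains $0$. The systems \eqref{eq:inv} of the blocks thus combine into \eqref{eq:feasible} with $\nu=V$. Hence the output is feasible, and it has at most $k$ switches. On the other hand, each of the $k$ blocks with $u\geq1$ contains a switch of every feasible reward, by Lemma~\ref{lem:forced}. The blocks are disjoint, so every feasible reward has at least $k$ switches.

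\underline{Complexity.} There are $O((k+1)\log(T+1))$ tests. Each test, together with Line~6, is carried out by Gaussian elimination on at most $Tmn$ equations in at most $(m+T)n$ unknowns. The total number of arithmetic operations is polynomial in $m$, $n$, and $T$.
\end{proof}

\subsection{Remarks on the Proof}
The proof never orders the switches of a competitor or matches them with those of the algorithm. The comparison that \cite[Lemma~3]{shehab2025} obtains by induction is now a by-product. If $t_1>\dots>t_k$ are the entries of $Z$, then $[t_i,T)$ consists of $i$ blocks, so the $i$-th latest switch of any feasible reward occurs no earlier than $t_i$.

Equation~\eqref{eq:shift} also repairs the proof of \cite[Lemma~2]{shehab2025}. To change the terminal value, that proof keeps the other value functions fixed and corrects the reward at the final step alone. On an interval of two or more steps, a nonzero correction of this kind destroys time invariance. The statement of that lemma is nevertheless true, because \eqref{eq:shift} changes the terminal value while applying the same correction at every step.

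Since the input contains logarithms, we have measured time in arithmetic operations. If $\gamma$, $\Pp$, and the vectors $\plog_t$ are supplied as rationals and Line~6 returns a basic solution, then the bit complexity is polynomial as well. Indeed, $V_\tau$ does not enter the coefficient matrix of \eqref{eq:inv}. By Cramer's rule, a basic solution is therefore an affine function of $V_\tau$ whose coefficients have size polynomial in the input, and a run composes at most $T$ such functions.

\section{GIVEN DEMONSTRATIONS}
When the policy is estimated from trajectories, the authors of \cite{shehab2025} run their algorithm with each $\plog_t$ replaced by a confidence box. Their theorem is stated only for exact policies, but the proof above covers this case too. Given nonempty sets $C_t\subseteq\Real^{mn}$, replace \eqref{eq:feasible} by
\begin{equation}\label{eq:robust}
r_t-\E\nu_t+\gamma\Pp\nu_{t+1}\in C_t,\qquad t\in[0,T),
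\end{equation}
and modify \eqref{eq:inv} in the same way. For boxes, each test is a linear feasibility program.

\begin{corollary}
Under these constraints, Algorithm~\ref{alg:greedy} finds a reward with the minimum number $k$ of switches, using $O((k+1)\log(T+1))$ tests. If $\plog_t\in C_t$ for all $t$, then every block except the earliest contains a switch of the true reward.
\end{corollary}

\begin{proof}
The substitution \eqref{eq:shift} preserves the left side of \eqref{eq:robust}, and $\nu=0$ with any $r_t\in C_t$ is feasible. Hence Lemma~\ref{lem:forced} still holds, and so do the first two parts of the proof of Theorem~\ref{thm:main}. If $\plog_t\in C_t$ for all $t$, then the true reward and its value functions satisfy \eqref{eq:robust}, so Lemma~\ref{lem:forced} applies to it.
\end{proof}

In particular, when the boxes contain the true log-policy, the algorithm cannot overestimate the number of switches. This is the behavior reported in Experiment~1 of \cite{shehab2025}.

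\section{CONCLUSION}
We gave a short proof that greedy interval partitioning identifies a minimally switching reward in polynomial time. By shaping, the failed test that closes a block forces every feasible reward to switch inside that block. The partition computed by the algorithm thus certifies its own optimality, for exact policies and for confidence sets alike.

\end{document}
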